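# On a short proof of the accuracy and stability of piecewise linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a function be evaluated by a straight-line program consisting of arithmetic operations, univariate $C^{1,1}$ functions and the absolute value. Griewank's secant piecewise linearization approximates it with an error of order $\|x-a\|\,\|x-b\|$ and depends Lipschitz continuously on the sample points $a,b$, uniformly on every compact convex subset of the domain. It is shown that both assertions follow from a single inequality, in which only one sample point is moved. Once the model is expanded about the other sample point, the induction step for this inequality is a two-term identity that serves all smooth operations at once. The constants are explicit, and the corresponding results for the tangent model are the case $a=b$.

**Keywords:** piecewise linearization; algorithmic differentiation; secant approximation; divided differences; Lipschitz continuity

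## 1. Introduction and motivation

Programs that call $\mathbf{abs}$, $\min$ or $\max$ define functions with kinks, and a linear model is of little use across a kink. Griewank [2] therefore replaces each smooth operation by a tangent or a secant and leaves the absolute values as they are. The secant version uses two sample points $a,b$ (written $\check x,\hat x$ in [2]) and yields a piecewise linear increment function $\Delta F(a,b;\Delta x)$.

The main result of [2], Proposition 10, concerns programs whose smooth operations are $C^{1,1}$. For $a,b,a',b',x$ in a compact convex subset of the domain and all $\Delta x\in\mathbb R^n$, it gives

$$
F(x)-\tfrac12[F(a)+F(b)]-\Delta F\big(a,b;x-\tfrac12(a+b)\big)=\mathcal O\big(\|x-a\|\,\|x-b\|\big),
$$

$$
\Delta F(a,b;\Delta x)-\Delta F(a',b';\Delta x)=\mathcal O\big((1+\|\Delta x\|)(\|a-a'\|+\|b-b'\|)\big).
$$

For coinciding sample points this is the tangent result [2, Proposition 1]. Our purpose is to give a shorter proof.

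### 1.1 *Earlier proofs*

The argument in [2] has three inductions, for interpolation, approximation and stability. The first two treat sums, products, smooth univariates and absolute values separately.

The closest earlier work is that of Griewank, Streubel, Lehmann, Radons and Hasenfelder [4, Proposition 3.2], who obtain explicit constants on sufficiently small convex neighbourhoods. They eliminate products by a polarization identity and then prove three estimates in turn: a Lipschitz bound, the error bound, and stability. For stability they move both sample points along a homotopy and differentiate the secant formula along it. They also remark that their error bound nearly follows from their stability bound, with a factor 2 lost. The case of the latter in which one sample point is fixed is applied in [3, Theorem 3.1].

### 1.2 *The idea of anchoring the model*

We take the remark in [4] as the starting point, and prove the one-point estimate directly. Both earlier proofs write a secant about its midpoint, which moves with either sample point. We write it in Newton's form

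$$\varphi(q)+\varphi[p,q]\,(\omega-q),$$

where a change of $p$ affects only the slope. This makes the induction step immediate. Moving the free sample point to $x$ then gives the error bound without loss in the constant, and moving the two points one after the other gives stability.

The tools are classical. For Newton's form and the integral representation of divided differences see [1]. Deriving an error bound from a Lipschitz condition on divided differences is customary in the theory of secant methods, e.g. [6], and propagating slopes through an expression is familiar from interval analysis [5]. No result from these references is needed below.

Section 2 defines the model and Section 3 contains the whole proof. Section 4 discusses the constants and the hypotheses.

## 2. Evaluation procedures and their piecewise linearization

### 2.1 *Standing assumptions*

Let $\mathcal D\subset\mathbb R^n$ be open. The function $F:\mathcal D\to\mathbb R^m$ is evaluated by setting $v_{i-n}=x_i$ for $i=1,\dots,n$ and then

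$$
v_i=v_j\circ v_k\quad\text{or}\quad v_i=\varphi_i(v_j)\qquad\text{for } i=1,\dots,l,
$$

where $j,k<i$ and $\circ\in\{+,-,*\}$. The last $m$ variables are the components of $F$. Each $\varphi_i$ is either $\mathbf{abs}$ or has a locally Lipschitz derivative on an open set containing $v_j(\mathcal D)$. Constants and reciprocals count among the latter, and $\min$ and $\max$ are expressed through $\mathbf{abs}$. These are the *composite piecewise differentiable* functions of [2]. Every operation other than $\mathbf{abs}$ will be called *smooth*.

Throughout, $\mathcal K\subset\mathcal D$ is compact and convex with diameter $d$. We write $\|\cdot\|$ for the maximum norm and measure gradients in the dual norm $\|\cdot\|_1$. Other norms only change the constants.

### 2.2 *Defining relations*

For $a,b\in\mathcal K$ put

$$\mathring x=\tfrac12(a+b),\qquad \mathring v_i=\tfrac12[v_i(a)+v_i(b)],\qquad \mathring F=\tfrac12[F(a)+F(b)].$$

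Given $\Delta x\in\mathbb R^n$, start from $\Delta v_{i-n}=\Delta x_i$ and propagate

$$
\begin{aligned}
\Delta v_i&=\Delta v_j\pm\Delta v_k &&\text{for } v_i=v_j\pm v_k,\\
\Delta v_i&=\mathring v_k\,\Delta v_j+\mathring v_j\,\Delta v_k &&\text{for } v_i=v_j*v_k,\\
\Delta v_i&=\varphi_i[v_j(a),v_j(b)]\,\Delta v_j &&\text{for smooth } v_i=\varphi_i(v_j),\\
\Delta v_i&=|\mathring v_j+\Delta v_j|-\mathring v_i &&\text{for } v_i=\mathbf{abs}(v_j).
\end{aligned}\tag{1}
$$

Here $\varphi[p,q]=(\varphi(p)-\varphi(q))/(p-q)$ for $p\ne q$, and $\varphi[p,p]=\varphi'(p)$. The last $m$ increments form $\Delta F(a,b;\Delta x)$. The tangent model is $\Delta F(a;\Delta x)\equiv\Delta F(a,a;\Delta x)$.

As in [4], we also use the nonincremental values

$$w_i(a,b;x)\equiv\mathring v_i+\Delta v_i\qquad\text{with }\Delta x=x-\mathring x,\quad x\in\mathbb R^n .$$

The last $m$ of them form the model $W(a,b;x)=\mathring F+\Delta F(a,b;x-\mathring x)$. By (1), both $\Delta v_i$ and $w_i$ are symmetric in $a$ and $b$.

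## 3. Interpolation, approximation and stability from one estimate

### 3.1 *One rule for all smooth operations*

Write a smooth operation as $v_i=\varphi(u)$, where $u$ is the vector of its one or two arguments. Let $\omega=\omega(a,b;x)$ be the vector of the corresponding model values $w_j$.

Each $v_j$ is continuous, so $v_j(\mathcal K)$ is a compact interval. The product $B$ of these intervals over the arguments of $\varphi$ is compact and convex and lies in the domain of $\varphi$. Hence $\nabla\varphi$ has on $B$ a bound $L$ and a Lipschitz constant $M$. For $p,q\in B$ the mean gradient

$$s(p,q)\equiv\int_0^1\nabla\varphi\big(q+t(p-q)\big)\,dt$$

satisfies $s(p,q)^\top(p-q)=\varphi(p)-\varphi(q)$. Since $\int_0^1t\,dt=\frac12$, we also have for $p'\in B$

$$
\|s(p,q)\|_1\le L,\qquad \|s(p,q)-s(p',q)\|_1\le\tfrac12M\|p-p'\|. \tag{2}
$$

**LEMMA 1** (Anchored form and interpolation). *For $a,b\in\mathcal K$ and $x\in\mathbb R^n$, the values $w_i=w_i(a,b;x)$ satisfy $w_{i-n}=x_i$ for the inputs, $w_i=|w_j|$ for $v_i=\mathbf{abs}(v_j)$, and*

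$$
w_i=v_i(b)+s\big(u(a),u(b)\big)^\top\big(\omega-u(b)\big) \tag{3}
$$

*for smooth operations. Consequently $w_i(a,b;b)=v_i(b)$ and $w_i(a,b;a)=v_i(a)$ for all $i$.*

*Proof.* The first two relations restate the definitions. For a smooth operation, $s=s(u(a),u(b))$ is exactly the coefficient vector in (1). Indeed, it is $(1,\pm1)$ for a sum or difference, the gradient $(\mathring v_k,\mathring v_j)$ at the midpoint for a product, and the divided difference for a univariate function. Thus

$$w_i=\mathring v_i+s^\top(\omega-\mathring u)\qquad\text{with }\mathring u=\tfrac12[u(a)+u(b)].$$

Substituting $\mathring v_i=v_i(b)+s^\top(\mathring u-u(b))$ gives (3).

For $x=b$, the three relations reproduce the values $v_i(b)$ line by line. The case $x=a$ follows by symmetry. ∎

### 3.2 *Moving one sample point*

**LEMMA 2** (One-point estimate). *For every $i$ there are constants $\beta_i,\gamma_i\ge0$ such that, for all $a,a',b\in\mathcal K$ and $x,x'\in\mathbb R^n$,*

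$$
|w_i(a,b;x)-w_i(a',b;x')|\le\beta_i\|x-x'\|+\tfrac12\gamma_i\|a-a'\|\,\|x-b\|. \tag{4}
$$

Before proving it we note two special cases. By interpolation, (4) for an index $i$ implies for the same index

$$
|w_i(a,b;x)-v_i(b)|\le\beta_i\|x-b\|,\qquad |v_i(a)-v_i(b)|\le\beta_i\|a-b\|. \tag{5}
$$

The first is the case $a'=a$, $x'=b$, and the second is the first at $x=a$.

*Proof.* We use induction on $i$. Inputs have $\beta_i=1$ and $\gamma_i=0$. An absolute value inherits the constants of its argument, because $\big||r|-|r'|\big|\le|r-r'|$.

For a smooth operation, let $\beta$ and $\gamma$ be the largest constants of its arguments, and abbreviate

$$
\omega=\omega(a,b;x),\quad \omega'=\omega(a',b;x'),\quad s=s(u(a),u(b)),\quad s'=s(u(a'),u(b)).
$$

By (3),

$$
w_i(a,b;x)-w_i(a',b;x')=s'^{\top}(\omega-\omega')+(s-s')^\top\big(\omega-u(b)\big).
$$

The induction hypothesis bounds $\|\omega-\omega'\|$ by the right side of (4) with constants $\beta,\gamma$. From (2), and from (5) for the arguments, we get

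$$
\|s'\|_1\le L,\qquad \|s-s'\|_1\le\tfrac12M\beta\|a-a'\|,\qquad \|\omega-u(b)\|\le\beta\|x-b\|.
$$

Hence (4) holds with

$$
\beta_i=L\beta,\qquad \gamma_i=L\gamma+M\beta^2. \tag{6}
$$

∎

### 3.3 *The main result*

Let $\beta_F$ and $\gamma_F$ be the largest $\beta_i$ and $\gamma_i$ among the $m$ outputs. Then (4) and (5) hold in norm for $W$ and $F$ with these constants.

**PROPOSITION 1** (Bilinear error and Lipschitz stability; [2, Proposition 10]). *Let $F$ be composite piecewise differentiable on an open set $\mathcal D$, and let $\mathcal K\subset\mathcal D$ be compact and convex with diameter $d$. Then for all $a,b,x\in\mathcal K$*

$$
\|F(x)-\mathring F-\Delta F(a,b;x-\mathring x)\|\le\tfrac12\gamma_F\|x-a\|\,\|x-b\|. \tag{7}
$$

*Moreover, with $\tilde\gamma=\beta_F+\frac14(d+2)\gamma_F$, we have for all $a,b,a',b'\in\mathcal K$ and $\Delta x\in\mathbb R^n$*

$$
\frac{\|\Delta F(a,b;\Delta x)-\Delta F(a',b';\Delta x)\|}{1+\|\Delta x\|}\le\tilde\gamma\,\big(\|a-a'\|+\|b-b'\|\big). \tag{8}
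$$

*Proof.* Take $a'=x'=x$ in (4). Since $W(x,b;x)=F(x)$, this is (7).

For (8), first let $b'=b$, and put $x=\frac12(a+b)+\Delta x$ and $x'=\frac12(a'+b)+\Delta x$. Then

$$
\Delta F(a,b;\Delta x)-\Delta F(a',b;\Delta x)=W(a,b;x)-W(a',b;x')-\tfrac12[F(a)-F(a')].
$$

We have $\|x-x'\|=\frac12\|a-a'\|$ and $\|x-b\|\le\frac12d+\|\Delta x\|$. By (4) and (5), the right side therefore has norm at most

$$
\Big[\beta_F+\tfrac12\gamma_F\big(\tfrac12d+\|\Delta x\|\big)\Big]\|a-a'\|\le\tilde\gamma\,(1+\|\Delta x\|)\,\|a-a'\|.
$$

By symmetry the same estimate applies when $b$ is moved to $b'$ with $a'$ fixed. Adding the two gives (8). ∎

Setting $b=a$ and $b'=a'$ yields the tangent case.

**COROLLARY 1** (Tangent model; [2, Proposition 1]). *Under the same assumptions, for all $a,a',x\in\mathcal K$ and $\Delta x\in\mathbb R^n$,*

$$
\|F(x)-F(a)-\Delta F(a;x-a)\|\le\tfrac12\gamma_F\|x-a\|^2,
$$

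$$
\|\Delta F(a;\Delta x)-\Delta F(a';\Delta x)\|\le2\tilde\gamma\,(1+\|\Delta x\|)\,\|a-a'\|.
$$

## 4. Observations on constants and hypotheses

### 4.1 *Nothing is lost in the constants*

For a sum or difference we have $w_i=w_j\pm w_k$, so (6) may be replaced by $\beta_i=\beta_j+\beta_k$ and $\gamma_i=\gamma_j+\gamma_k$. With this choice, our recurrences agree with those of [4] on the procedures considered there, and (7) is their error bound. For the elemental $F(x)=x^2$ we get $\gamma_F=2$, and (7) is an equality.

Applying (4) once to each sample point gives, for all $a,b,a',b'\in\mathcal K$ and $x\in\mathbb R^n$,

$$
\|W(a,b;x)-W(a',b';x)\|\le\tfrac12\gamma_F\big(\|a-a'\|\,\|x-b\|+\|b-b'\|\,\|x-a'\|\big). \tag{9}
$$

Bounding the mean of the two products by their maximum, we recover the stability estimate [4, Proposition 3.2(iii)]. No homotopy is needed.

### 4.2 *The statement in [2]*

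In [2] the set $\mathcal K$ is called closed in the statement of Proposition 10 and compact in its proof. Compactness cannot be dropped from either assertion, as two examples on $\mathcal K=\mathbb R$ show.

- For $F(x)=x^3$ and $a=b=0$, the error is $|x|^3$, which violates (7) for every constant.
- For $F(x)=\sin|x|$, the rules (1) give $\Delta F(-R,R;0)=-R\cos R$ for $R>0$. This is not Lipschitz in $R$, so (8) fails.

Also, the second assertion is printed in [2] with an equality sign and with $\|\hat z-\check x\|$ in place of $\|\hat z-\hat x\|$. Inequality (8) is the statement with these two misprints corrected.

### 4.3 *Two steps that are avoided*

The proofs of the error bound in [2] and [4] evaluate a smooth elemental at the model value of its argument, which may lie outside its domain. For instance, take $\log(1+x^2)$ on $[-1,1]$ with $a=b=1$. The model of $1+x^2$ is then $2x$, which is negative for $x<0$. In Section 3, smooth elementals are evaluated only on $B$, so $\mathcal K$ need not be small.

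The stability proof in [2] also uses a bound $|\Delta v_i|\le c_i\|\Delta x\|$. This holds for tangents but not for secants: for $|x|$ with $a=-1$ and $b=1$, one has $\Delta v=|\Delta x|-1$. Its place is taken by the first inequality in (5), which measures the distance from a sample point instead of the midpoint.

## 5. Summary and conclusions

For composite piecewise differentiable functions on compact convex sets, the approximation and stability properties of both linearization modes follow from inequality (4). Its proof rests on two facts: the model is symmetric in its sample points, and in the anchored form (3) the free sample point enters only through the slopes. The only property of $\mathbf{abs}$ that was used is its Lipschitz constant 1. The same estimates therefore hold if other globally 1-Lipschitz univariate elementals are left unlinearized, although the model then need not be piecewise linear.
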